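# Optimal Safe Lifetime of Stochastic Nonlinear Systems with Loop Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how long a nonlinear system with noise of intensity $\varepsilon$ can be kept safe when its control loop has delay $\tau$. We assume a smooth drift without state delay, an excitation condition on the noise, a regular safe set, and controllability within that set. Let $\Lambda$ be the infimum of the top Lyapunov exponent over safe open-loop motions, and let $\Lambda^+=\max\{\Lambda,0\}$. We prove that the logarithm of the optimal mean lifetime, over all controllers, is $\varepsilon^{-2}e^{-2\Lambda^+\tau+o(\tau)}+O(\tau)$ for three classes: systems for which an open-loop entropy $H$ vanishes, cooperative systems on bounded safe sets, and fully actuated systems with position-dependent nonlinearity, convex position constraints and a Lie rank condition. No hyperbolicity is assumed. For these classes with $\Lambda>0$, the lifetime falls from stretched exponential to at most polynomial in $1/\varepsilon$ at the delay $\Lambda^{-1}\log(1/\varepsilon)$. Outside them, we bound the exponent between $(\Lambda-H)^+$ and $\Lambda^+$, and the gap closes for controllers required to predict the state with vanishing error.

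**Index Terms:** Fundamental limits, Lyapunov exponents, predictor feedback, safety, stochastic time-delay systems.

## I. Introduction

Vehicles, robots and process plants must remain in a safe set although they are disturbed by noise and their controllers act on outdated measurements. Barrier functions [2] are the usual way to certify such constraints. When no certificate is found, however, the designer does not learn whether a better controller exists or whether the delay and the noise exclude all of them.

Pan, Ren and Sun [1] introduced Lyapunov–Krasovskii and barrier–Krasovskii functionals for the safe stabilization of stochastic time-delay systems; see [3], [4] for other stochastic certificates. They motivate the delay by the time needed for sensing and computation, but their feedback reads the present state. When the delay lies in the loop and there is no noise, a predictor compensates for a delay of any length [5], and predictors have been combined with barrier functions [6], [7]. With noise, the prediction error of an unstable linear plant grows exponentially with the delay [8].

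Two further effects appear in a nonlinear plant. The growth rate depends on the motion, which the controller can choose. Also, sensitivity need not cause an exit, because the flow may fold the uncertainty back into the safe set. The closest theory is that of invariance entropy [9], which treats a limited data rate instead of a delay. It gives an exact formula, by sums of Lyapunov exponents, for hyperbolic control sets [10], and a lower bound with an entropy correction under partial hyperbolicity [11]. We know of no corresponding result for loop delay.

This paper determines the optimal mean lifetime $\mathcal T(\varepsilon,\tau)$. Under Assumptions 1 and 2 below, and for the three classes listed in the abstract, Theorem 5 states that

$$\log(1+\mathcal T(\varepsilon,\tau))=\varepsilon^{-2}e^{-2\Lambda^+\tau+o(\tau)}+O(\tau)\qquad(\tau\to\infty),\tag{1}$$

uniformly in $\varepsilon$. The contributions are the following.

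1. We bound the lifetime under every delayed controller by the size of the largest ball of states that one open-loop input keeps safe. The proof uses a change of measure by stabilizing feedback, a device familiar from asymptotic coupling [12].
2. We bound this size through $\Lambda$ without hyperbolicity. For general systems we use Yomdin's reparametrization [13]. For the fully actuated class we remove the entropy correction even if the motion is chaotic. That proof uses the mixing of Lyapunov exponents from [14], [15] and a dichotomy related to the flag type of a semigroup [16].
3. We approach the optimal exponent by predictor feedback around a periodic motion. Periodic motions play a similar part in [10].

Section II fixes the setting. Section III proves the limits, and Section IV designs the controller and derives (1). Section V gives two examples, and Section VI concludes.

## II. Preliminaries

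We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $A^\dagger$ for the pseudoinverse, and $a^+=\max\{a,0\}$. The history $x_t$ is given by $x_t(s)=x(t+s)$, $s\in[-\Delta,0]$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $\varepsilon$, $\tau$, the time horizon or the controller.

### A. Stochastic Systems with Loop Delay

Consider

$$dx(t)=F(x(t),u(t))\,dt+\varepsilon\rho(x_t)\,dw(t),\qquad F(x,u)=f(x)+g(x)u,\tag{2}$$

where $x\in\mathbb R^n$, $u\in\mathbb U\subset\mathbb R^m$, $\varepsilon>0$, and $w$ is a Brownian motion. The safe set $\mathbb S\subset\mathbb R^n$ is open and contains $0$. We assume that $f(0)=0$, that $0$ is interior to $\mathbb U$, and that the initial history is deterministic and continuous with $x(0)=0$. An *input* is a measurable, locally bounded function with values in $\mathbb U$.

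**Definition 1.** A *$\tau$-delayed controller* is a random input whose restriction to $[0,t]$ is a measurable function of $w$ on $[0,(t-\tau)^+]$, for every $t$. The *optimal safe lifetime* $\mathcal T(\varepsilon,\tau)$ is the supremum, over these controllers, of the mean first exit time from $\mathbb S$.

This class contains every nonlinear, time-varying controller with unlimited memory that sees the state after a delay $\tau$. Many designs also rely on an accurate state prediction, which leads to a second notion.

**Definition 2.** Let the controller also produce a right-continuous prediction $\hat x(t)$ from the same delayed information. For $\delta>0$, $\mathcal T_\delta(\varepsilon,\tau)$ is the supremum of the mean first time at which $x(t)\notin\mathbb S$ or $|x(t)-\hat x(t)|>\delta$.

Clearly $\mathcal T_\delta\le\mathcal T$.

**Assumption 1.**

(i) $f$ and $g$ are $C^\infty$, and each derivative $D_x^jF$, $j\ge1$, is bounded on $\mathbb R^n\times\mathbb U$. The functional $\rho$ is bounded and Lipschitz.

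(ii) $\mathbb S$ does not contain arbitrarily large balls. There is $\theta>0$ such that, for all $z\notin\mathbb S$ and $s>0$, some $p$ with $|p|\le s$ satisfies $\operatorname{dist}(z+p,\mathbb S)\ge\theta s$.

(iii) There is a controllable pair $(A_0,B_0)$ such that $\rho\rho^\top\succeq B_0B_0^\top$ and the range of $D_xF(x,u)-A_0$ always lies in the range of $B_0$.

We put $L=\sup\|D_xF\|$. The lifetime does not depend on the drift outside $\mathbb S$. Hence the bounds on $F$ can be arranged by a cutoff if $\mathbb S$ is bounded and either $\mathbb U$ is bounded or $g$ is constant. Item (ii) holds for bounded Lipschitz domains and for convex sets of finite inradius. Item (iii) holds for uniformly nondegenerate noise, and for mechanical systems with nondegenerate force noise.

### B. Safe Motions and Their Exponents

Let $\Phi_t^u$ be the flow of the noise-free system $\dot x=F(x,u(t))$. Its solutions are called *trajectories*, and a trajectory is *safe* if it stays in $\mathbb S$.

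**Assumption 2.** The pair $(Df(0),g(0))$ is controllable. There is $T_0$ such that, for every safe trajectory $z$ on $[0,T_0]$, safe trajectories of duration $T_0$ lead from $z(0)$ to $0$ and from $0$ to $z(T_0)$.

The second requirement holds if any two safe states can be joined safely in a fixed time. Assumption 2 is needed only for the controller design.

**Definition 3.** The *safe Lyapunov exponent* is

$$\Lambda=\liminf_{t\to\infty}\frac{\log\alpha(t)}t,\qquad \alpha(t)=\inf\|D\Phi^u_t(z)\|,\tag{3}$$

where the infimum is over all $z$ and $u$ whose trajectory is safe on $[0,t]$.

The derivative in (3) is taken with the input held fixed, and $|\Lambda|\le L$.

**Definition 4.** A closed ball is *held for time $t$* by an input if all trajectories from the ball under that input are safe on $[0,t]$. A *$\delta$-tube* is the set of paths that stay within distance $\delta$ of a given, possibly discontinuous, path. Considering all balls held for time $t$ and all inputs holding them, let

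- $R(t)$ be the supremum of the radii;
- $R_\delta(t)$ be the supremum of the radii of those balls whose trajectories lie in one $\delta$-tube;
- $N(t,\delta)$ be the largest number of $\delta$-tubes needed to cover the trajectories from one ball.

Finally, set

$$\beta=\liminf_{t\to\infty}\frac{-\log R(t)}t,\qquad H=\sup_{\delta>0}\limsup_{t\to\infty}\frac{\log N(t,\delta)}t .$$

Assumption 1(ii) gives $\beta\ge0$. The entropy $H$ is positive only if open-loop inputs can keep whole balls safe while their trajectories become chaotic, as on a chaotic attractor inside $\mathbb S$.

## III. Limits for All Delayed Controllers

Assumption 1 is in force throughout this section. We first reduce the stochastic problem to an estimate of $R(t)$, and then bound $R(t)$ through $\Lambda$.

### A. Reduction to Open-Loop Inputs

**Theorem 1.** For all $\varepsilon>0$ and $\tau\ge1$,

$$\log(1+\mathcal T(\varepsilon,\tau))\le C\big(\varepsilon^{-2}R(\tau-1)^2+\tau\big).\tag{4}$$

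The same bound holds with $\mathcal T_\delta$ and $R_\delta$ in place of $\mathcal T$ and $R$.

*Proof.* Given the noise up to time $k\tau$, the history at $k\tau$ and the input on $[k\tau,(k+1)\tau]$ are fixed. It therefore suffices to prove, for every deterministic input, every initial history and every $r>R(\tau-1)$, that

$$\mathbf P\{x(s)\notin\mathbb S\text{ for some }s\le\tau\}\ge\pi_0:=\exp\big(-C(r^2/\varepsilon^2+\tau)\big).\tag{5}$$

Indeed, the exit time then exceeds $k\tau$ with probability at most $(1-\pi_0)^k$, so its mean is at most $\tau/\pi_0$.

By Assumption 1(iii),

$$F(z,u)-F(z',u)=A_0(z-z')+B_0G(z,z',u),\qquad |G(z,z',u)|\le C|z-z'|.$$

Choose $K_0$ such that $A_0+B_0K_0$ is Hurwitz. Since $\rho$ is bounded, there is $C_1$ such that any solution of

$$de=(A_0+B_0K_0)e\,ds+\varepsilon\rho(x_s)\,d\tilde w,\qquad e(0)=0,\tag{6}$$

with $\tilde w$ a Brownian motion, satisfies $\mathbf E|e(s)|^2\le C_1^2\varepsilon^2$ for all $s$.

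We first construct a path that leaves $\mathbb S$. Let $z$ be the trajectory from $x(0)$ on $[0,1)$. Since $r>R(\tau-1)$, we can let $z$ jump at time $1$ by a vector $p_1$ with $|p_1|\le r$, and continue it as a trajectory, so that $z(t_1)\notin\mathbb S$ for some $t_1\in[1,\tau]$. Assumption 1(ii) gives $p_2$ with $|p_2|\le C\varepsilon$ and $\operatorname{dist}(z(t_1)+p_2,\mathbb S)\ge2C_1\varepsilon$.

By controllability there are solutions of $\dot o_i=A_0o_i+B_0b_i$, with $|o_i|+|b_i|\le C|p_i|$, such that $o_1$ goes from $0$ to $p_1$ on $[0,1]$ and $o_2$ goes from $0$ to $p_2$ on $[t_1-1,t_1]$. Set $o_1,b_1$ to zero from time $1$ on, and $o_2,b_2$ to zero before $t_1-1$. Then $y=z+o_1+o_2$ is absolutely continuous, starts at $x(0)$ and ends at $z(t_1)+p_2$. With $d=b_1+b_2-G(y,z,u)$,

$$\dot y=F(y,u)+B_0d,\qquad\int_0^{t_1}|d|^2ds\le C(r^2+\varepsilon^2).\tag{7}$$

Next we change the measure so that $x$ follows $y$. Put $e=x-y$ and

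$$h=\varepsilon^{-1}\rho^\dagger B_0\big(d-G(x,y,u)+K_0e\big).$$

The inequality $\rho\rho^\top\succeq B_0B_0^\top$ implies $\rho\rho^\dagger B_0=B_0$ and $\|\rho^\dagger B_0\|\le1$. Hence $|h|\le C(|d|+|e|)/\varepsilon$. By Gronwall's inequality and the boundedness of $\rho$, the variable $\sup_{s\le t_1}|e(s)|$ has Gaussian tails. Novikov's condition thus holds on sufficiently short subintervals, and Girsanov's theorem [17, Sec. 3.5] gives a probability $\mathbf Q$ under which $\tilde w=w-\int h\,ds$ is a Brownian motion on $[0,t_1]$.

Under $\mathbf Q$, the process $e$ solves (6). By Markov's inequality, the event $E=\{x(t_1)\notin\mathbb S\}$ has $\mathbf Q(E)\ge1/2$. By (7), the relative entropy satisfies

$$D(\mathbf Q\|\mathbf P)=\tfrac12\mathbf E_{\mathbf Q}\int_0^{t_1}|h|^2ds\le C(r^2/\varepsilon^2+\tau).$$

The entropy inequality $\mathbf Q(E)\log(1/\mathbf P(E))\le D(\mathbf Q\|\mathbf P)+\log2$ now gives (5).

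For $\mathcal T_\delta$, the path $\hat x$ is also fixed during the window. If $r>R_\delta(\tau-1)$, we can arrange that $z(t_1)\notin\mathbb S$ or $|z(t_1)-\hat x(t_1)|>\delta$. In the second case take $p_2$ of length $2C_1\varepsilon$ pointing away from $\hat x(t_1)$, and let $E=\{|x(t_1)-\hat x(t_1)|>\delta\}$. The rest is unchanged. ∎

In particular, every delayed controller fails almost surely, and the remaining question is how soon.

### B. Open-Loop Radius and the Safe Lyapunov Exponent

A large derivative does not immediately make the image of a small ball large, because the image may fold. The next lemma shows that folding at small scales has a negligible exponential rate. It is Yomdin's argument [13] for curves and a sequence of maps, and we include the proof for completeness.

**Lemma 1.** For each integer $q\ge2$ there is $A_q\ge1$ with the following property. Let $M\ge1$, and let the $C^q$ maps $\Psi_1,\dots,\Psi_k$ of $\mathbb R^n$ satisfy $\delta^{j-1}\|D^j\Psi_i\|\le M$ for $1\le j\le q$. Let $\gamma_0:[0,1]\to\mathbb R^n$ be affine with $|\gamma_0'|\le\delta$, and put $\gamma_i=\Psi_i\circ\gamma_{i-1}$. For any points $z_1,\dots,z_k$, the set $E=\{s:|\gamma_i(s)-z_i|\le\delta,\ 1\le i\le k\}$ satisfies

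$$\int_E|\gamma_k'|\,ds\le\delta\,(A_qM^{1/q})^k.\tag{8}$$

*Proof.* Rescale so that $\delta=1$. Call a curve on an interval *tame* if, after affine reparametrization by $[0,1]$, its derivatives of orders $1,\dots,q$ are bounded by $1$.

Let $\gamma$ be tame. The chain rule gives $|(\Psi_i\circ\gamma)^{(q)}|\le C_qM$. Divide $[0,1]$ into $\lceil(C_qM)^{1/q}\rceil$ equal parts. On each reparametrized part, $\Psi_i\circ\gamma$ is a polynomial $P$ of degree less than $q$ plus a remainder whose derivatives of orders $0,\dots,q$ are bounded by $1$.

The parameters mapped within distance $1$ of $z_i$ lie in $\{|P-z_i|^2\le4\}$, a union of at most $2q$ intervals. On each of these, reparametrized by $[0,1]$, the derivatives of $P$ are bounded by a constant $C_q'$, by equivalence of norms on polynomials. Dividing each interval into $\lceil C_q'+1\rceil$ equal parts makes $\Psi_i\circ\gamma$ tame on every part.

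Thus one tame piece produces at most $A_qM^{1/q}$ tame pieces that cover the relevant parameters. After $k$ steps, $E$ is covered by at most $(A_qM^{1/q})^k$ intervals on each of which $\gamma_k$ has length at most $1$. ∎

**Theorem 2.** For every $\eta>0$ there are $\delta_\eta>0$ and $C$ such that, for all $t\ge0$ and $\delta\le\delta_\eta$,

$$R(t)\le C\,\frac{N(t,\delta_\eta)\,e^{\eta t}}{\alpha(t)},\qquad R_\delta(t)\le C\,\frac{e^{\eta t}}{\alpha(t)}.\tag{9}$$

Consequently, $\beta\ge(\Lambda-H)^+$.

*Proof.* Choose $q$ with $L/q\le\eta/2$, and then $\ell>0$ with $\log A_q\le\eta\ell/2$. By Assumption 1(i) and the variational equations, the flow maps over intervals of length $\ell$ have derivatives of orders $1,\dots,q$ bounded independently of the input. Their first derivatives are bounded by $M=e^{L\ell}$. Lemma 1 therefore applies to them for some $\delta_\eta>0$, and $A_qM^{1/q}\le e^{\eta\ell}$.

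Let a ball $\mathbf B$ of radius $r$ be held for time $t$ by $u$, and let $N$ tubes of radius $\delta_\eta$ cover its trajectories. Since $r$ is bounded, every chord of $\mathbf B$ consists of a bounded number of segments of length at most $\delta_\eta$. Apply (8) to each segment and each tube, with $k=\lfloor t/\ell\rfloor$. The remaining time costs a factor of at most $e^{L\ell}$. Hence the image of any chord under $\Phi^u_t$ has length at most $CNe^{\eta t}$. Integration over the chords parallel to each coordinate axis gives

$$c\,r^n\alpha(t)\le\int_{\mathbf B}\|D\Phi^u_t\|\le\sum_{j=1}^n\int_{\mathbf B}|\partial_j\Phi^u_t|\le C\,r^{n-1}Ne^{\eta t}.$$

This proves both bounds in (9), with $N=1$ for the second. Letting $t\to\infty$ and then $\eta\to0$ gives $\beta\ge\Lambda-H$. ∎

The following conditions remove the entropy term and can be checked from the Jacobian.

**Proposition 1.** Let $\mathbb S$ be bounded.

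(i) If $\mathbb S$ is convex and a symmetric, possibly indefinite, matrix $P$ satisfies $PD_xF+D_xF^\top P\preceq-I$ on $\mathbb S\times\mathbb U$, then $H=0$.

(ii) If the system is cooperative, meaning that the off-diagonal entries of $D_xF$ are nonnegative on $\mathbb S\times\mathbb U$, then $\beta\ge\Lambda^+$.

*Proof.* (i) Fix a safe trajectory, and let $e$ be its difference from another safe trajectory with the same input. By convexity, $\frac{d}{ds}e^\top Pe\le-|e|^2$, so $\int_0^t|e|^2\le C$. For $t\ge1$, divide $[0,t]$ into intervals with lengths in $[1,2]$. If $|e|>\delta$ somewhere on one of them, then $|e|\ge\delta e^{-2L}$ throughout it. There are thus at most $K=K(\delta)$ such intervals. On each, a finite $\delta e^{-2L}$-net of $\mathbb S$, with $K'$ points, determines the second trajectory to accuracy $\delta$. Hence $N(t,\delta)\le(1+K't)^K$.

(ii) Along safe trajectories, $D\Phi^u_t$ has nonnegative entries. With $\mathbf 1$ the vector of ones, this gives $\mathbf 1^\top D\Phi^u_t\mathbf 1\ge\alpha(t)$. Integrating along the radius of a held ball in the direction $\mathbf 1$ yields $R(t)\alpha(t)\le n\operatorname{diam}\mathbb S$. ∎

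### C. Fully Actuated Systems

We now treat a class for which no hypothesis on the entropy is needed. Consider the noise-free dynamics

$$y^{(\nu)}=\varphi(y)+\sum_{i=1}^{\nu-1}D_i\,y^{(i)}+u,\qquad y,u\in\mathbb R^m,\tag{10}$$

with constant matrices $D_i$, state $x=(y,\dots,y^{(\nu-1)})$ and $\mathbb U=\mathbb R^m$. The safe set is $\mathbb S=\{x:y\in\mathbb Y\}$, where $\mathbb Y$ is bounded, open and convex. The case $\nu=2$ describes mechanical systems with position constraints.

Every smooth curve in $\mathbb Y$ gives a safe trajectory, and the linearization is controllable, so Assumption 2 holds. The Jacobian $J(y)=D_xF$ depends only on $y$.

**Theorem 3.** For (10), suppose that the traceless parts of the matrices $J(y)$, $y\in\mathbb Y$, generate the Lie algebra $\mathfrak{sl}(n,\mathbb R)$ or a conjugate of the real symplectic algebra of $n\times n$ matrices. Then $\beta\ge\Lambda^+$.

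The proof finds a dimension $k$ with two properties. Below $k$, the controller can average expansion rates, so $k$-volumes must grow at rate at least $k\Lambda$. In dimension $k$, a suitable slice of a held ball cannot fold.

*Proof.* Let $\Gamma_t$ be the closure of the set of products $e^{t_1J(y_1)}\cdots e^{t_lJ(y_l)}$ with $y_i\in\mathbb Y$, $t_i\ge0$ and $\sum t_i=t$. Then $\Gamma_s\Gamma_t\subset\Gamma_{s+t}$. A piecewise constant function with values in $\mathbb Y$ is an $L^1$ limit of smooth curves in $\mathbb Y$, so $\|M\|\ge\alpha(t)$ for all $M\in\Gamma_t$. By the relaxation theorem for fast switching, $\Gamma_t$ contains the transition matrix over $[0,t]$ of every measurable signal with values in the closed convex hull of $J(\mathbb Y)$.

Put $\hat M=M/(\det M)^{1/n}$. After a linear change of coordinates, which alters norms only by constant factors, all these matrices lie in $\mathbb G$, the special linear or the symplectic group. In the symplectic case let the form pair the $i$th and $(n+1-i)$th coordinates. With $\mathbb K=\mathbb G\cap O(n)$, the Cartan decomposition writes each $M\in\Gamma_t$ as

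$$M=b\,\Sigma\,a,\qquad a,b\in\mathbb K,\quad\Sigma=\operatorname{diag}(s_1,\dots,s_n),\quad s_1\ge\dots\ge s_n>0.$$

Let $\omega_j(M)=s_1\cdots s_j$ and $\omega_0=1$. Each $\omega_j$ is submultiplicative and comparable to the largest absolute value of a $j\times j$ minor. Let $\det_j$ denote the leading principal $j\times j$ minor.

Let $\mathcal O_T$ be the interior in $\mathbb G$ of $\{\hat M:M\in\Gamma_t,\ t\le T\}$. The accessibility theorem [18] states that a bracket-generating family reaches a set with nonempty interior within any positive time. Hence $\mathcal O_T\neq\varnothing$. The open set $\mathcal O=\bigcup_T\mathcal O_T$ satisfies $\mathcal O\hat M\mathcal O\subset\mathcal O$ for every $M\in\Gamma_t$.

Call $j\ge1$ *rigid* if there are $a,b\in\mathbb G$ with $\det_j(aWb)\ne0$ for all $W\in\mathcal O$. The index $n$ is rigid. Let $k$ be the least rigid index.

*Step 1: growth of $k$-volumes.* Let $1\le j<k$. For each $(a,b)\in\mathbb K^2$ there are $T$ and $W\in\mathcal O_T$ with $\det_j(aWb)=0$. For a nearby pair $(a',b')$, the matrix $a'^{-1}aWbb'^{-1}$ lies in $\mathcal O_T$ and serves the same purpose. By compactness, one $T$ works for all pairs.

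Given $M=b\Sigma a\in\Gamma_t$, we can thus choose $W\in\Gamma_{t'}$, $t'\le T$, with $\det_j(aWb)=0$. Then $MWM=b\,\Sigma(aWb)\Sigma\,a$. The leading $j\times j$ minor of $\Sigma(aWb)\Sigma$ vanishes, and every other one is bounded by $C\omega_j(M)^2s_{j+1}/s_j$. Therefore

$$\omega_j(MWM)\le C\,\omega_{j-1}(M)\,\omega_{j+1}(M),\qquad\omega_i(MWM)\le C\,\omega_i(M)^2\ \text{ for all }i.\tag{11}$$

Let $\mathcal K$ be the compact set of limit points, as $t\to\infty$, of the vectors $(t^{-1}\log\omega_i(M))_{i=0}^n$ with $M\in\Gamma_t$. Every $\sigma\in\mathcal K$ has $\sigma_0=0$ and $\sigma_1\ge\Lambda$. Among the elements of $\mathcal K$ that minimize $\sigma_k$, choose $\sigma$ with the least sum of coordinates.

For each $1\le j<k$, (11) gives $\sigma'\in\mathcal K$ with $\sigma'\le\sigma$ coordinatewise and $\sigma'_j\le(\sigma_{j-1}+\sigma_{j+1})/2$. Minimality forces $\sigma'=\sigma$. Hence the sequence $\sigma_0,\dots,\sigma_k$ is convex, and $\sigma_k\ge k\sigma_1\ge k\Lambda$. For every $\eta>0$ and all large $t$, it follows that

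$$\omega_k(M)\ge e^{k(\Lambda-\eta)t}\qquad\text{for all }M\in\Gamma_t.\tag{12}$$

*Step 2: one minor controls $\omega_k$.* Let $a_0,b_0$ witness the rigidity of $k$. Fix $W_0\in\mathcal O$, and put $a_1=a_0W_0$ and $b_1=W_0b_0$. Both Lie algebras in the statement have a basis $X_1,\dots,X_d$ of nilpotent matrices of rank one. The map $E(s)=\prod_i(I+s_iX_i)$ therefore parametrizes a neighborhood of $I$ in $\mathbb G$.

Choose a closed cube about $0$ in the variables $(s,s')$ on which $W_0E(s)$ and $E(s')W_0$ lie in $\mathcal O$. For every $t$ and $M\in\Gamma_t$, the polynomial

$$p_M(s,s')=\det\nolimits_k\big(a_1E(s)\,M\,E(s')b_1\big)$$

has no zero on this cube, and hence has constant sign there. It is affine in each variable separately, since minors are affine under rank-one perturbations. Its central value is thus the mean of its vertex values, and the maximum of $|p_M|$ on the cube is at most $2^{2d}|p_M(0,0)|$.

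The functions $(a,b)\mapsto\det_k(aMb)$ lie in a finite-dimensional space of analytic functions on the connected group $\mathbb G^2$. The supremum over a compact set with nonempty interior is a norm on this space. Up to a constant, it therefore dominates the supremum over $\mathbb K^2$, which is at least $\omega_k(M)$. We conclude that

$$|\det\nolimits_k(a_1Mb_1)|\ge c\,\omega_k(M)>0\qquad\text{for all }t\text{ and }M\in\Gamma_t.\tag{13}$$

*Step 3: the volume estimate.* Let the ball with center $z$ and radius $r$ be held by $u$ for a large time $t$. Let $\iota:\mathbb R^k\to\mathbb R^n$ be the inclusion of the first $k$ coordinates, and define

$$\Theta(\xi)=\iota^\top a_1\Phi^u_t(z+b_1\iota\xi),\qquad|\xi|\le r/\|b_1\|.$$

Since $\mathbb Y$ is convex, the difference of two safe trajectories with the same input solves a linear equation whose coefficient is an average of matrices $J(y)$. Hence $\Theta(\xi)-\Theta(\xi')=\iota^\top a_1Mb_1\iota(\xi-\xi')$ for some $M\in\Gamma_t$. By (13), $\Theta$ is injective. By (12) and (13), $|\det D\Theta|\ge ce^{k(\Lambda-\eta)t}$.

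The image of $\Theta$ has bounded diameter. Indeed, the difference of two safe trajectories solves a constant linear system with bounded forcing $\varphi(y)-\varphi(y')$, and this system is observable from the bounded output $y-y'$ on $[t-1,t]$. The change of variables formula gives $r^ke^{k(\Lambda-\eta)t}\le C$. Thus $\beta\ge\Lambda-\eta$ for every $\eta>0$. ∎

## IV. Predictor-Based Controller Design

The controller below repeats a safe loop of low sensitivity. Once per period, it cancels the predicted deviation from that loop.

**Theorem 4.** Under Assumptions 1 and 2, for all $\eta,\delta>0$ there is $c>0$ such that, for all $\varepsilon,\tau>0$,

$$\log(1+\mathcal T_\delta(\varepsilon,\tau))\ge c\,\varepsilon^{-2}e^{-2(\Lambda^++\eta)\tau}-\log(2n).\tag{14}$$

The inputs that achieve this bound are bounded independently of $\varepsilon$ and $\tau$.

*Proof.* For $t\ge2T_0$, take a safe trajectory on $[0,t]$ with $\|D\Phi_t^u\|\le2\alpha(t)$. By Assumption 2, its first and last pieces of duration $T_0$ can be replaced so that it starts and ends at $0$. This changes the norm of the derivative by a factor of at most $e^{4LT_0}$. Append one time unit at rest at $0$. For a suitable large $t$, the result is a safe loop $\bar x$ of period $T=t+1$ whose derivative has norm less than

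$$\mu:=e^{(\Lambda^++\eta)T}>1.$$

Since $\mathcal T_\delta$ is nondecreasing in $\delta$, we may assume that $\delta$ is less than the distance from $\bar x$ to the complement of $\mathbb S$.

Choose bounded functions $\psi_1,\dots,\psi_n$ that steer the linearization at the origin from $0$ to the coordinate vectors in unit time. For $v\in\mathbb R^n$, modify the input of the loop by applying $\sum_iv_i\psi_i$ during the last time unit. Let $\Pi(z,v)$ be the resulting noise-free state at time $T$ when the initial state is $z$. Then

$$\Pi(0,0)=0,\qquad D_v\Pi(0,0)=I,\qquad\|D_z\Pi(0,0)\|<\mu.$$

The implicit function theorem gives a smooth $\kappa$ near $0$ with $\kappa(0)=0$ and $\Pi(z,\kappa(z))=0$. Choose $\delta_0<\delta/2$ such that, for $|z|,|z'|\le2\delta_0$, the input belonging to $v=\kappa(z')$ has values in $\mathbb U$, its trajectory from $z$ stays within $\delta/2$ of $\bar x$, and $\|D_z\Pi(z,v)\|\le\mu$.

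Let $X_k=x(kT)$ and $K=\lceil\tau/T\rceil$. Define predictions by $X_{j|j}=X_j$ and $X_{i+1|j}=\Pi(X_{i|j},v_i)$. During period $k$ use

$$v_k=\kappa(X_{k|j}),\qquad j=(k-K)^+,\tag{15}$$

if $|X_{k|j}|\le2\delta_0$, and $v_k=0$ otherwise. Since $KT\ge\tau$, this is a $\tau$-delayed controller. Take $\hat x=\bar x$, extended periodically.

Let $d_k$ be the largest distance, during period $k$, between $x$ and the noise-free trajectory from $X_k$ with the same input. Put $a=\delta_0(\mu-1)\mu^{-K-1}\le\delta_0$. We claim that $d_0,\dots,d_k\le a$ implies $|X_{k+1}|\le\delta_0$.

By induction on $k$, we may assume $|X_i|\le\delta_0$ for $i\le k$. With $j=(k-K)^+$, induction on $i$ gives

$$|X_i-X_{i|j}|\le a\,\frac{\mu^{i-j}-1}{\mu-1}\le\delta_0,\qquad j\le i\le k+1.$$

At each step both points lie in the ball of radius $2\delta_0$, on which $\Pi(\cdot,v_i)$ is $\mu$-Lipschitz. In particular, $|X_{k|j}|\le2\delta_0$, so (15) applies and $X_{k+1|j}=0$. This proves the claim.

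Consequently, no failure occurs before the first period with $d_k>a$. Gronwall's inequality gives

$$d_k\le\varepsilon e^{LT}\sup_{0\le s\le T}\Big|\int_{kT}^{kT+s}\rho\,dw\Big|.$$

By the exponential martingale inequality, the conditional probability of $d_k>a$, given the past at time $kT$, is at most $p=2n\exp(-ca^2/\varepsilon^2)$. If $p<1$, the mean failure time is at least $T\sum_{k\ge1}(1-p)^k\ge1/p-1$. Thus $1+\mathcal T_\delta\ge1/p$ in all cases. Since $a\ge ce^{-(\Lambda^++\eta)\tau}$, (14) follows. ∎

The first paragraph of the proof also identifies $\Lambda$ as the infimum of the top Floquet exponents of safe periodic motions. Combining the controller with the limits of Section III gives the main result.

**Theorem 5.** Let Assumptions 1 and 2 hold.

(a) For every $\eta>0$ there are $c,C$ such that, for all $\varepsilon>0$ and $\tau\ge1$,

$$c\,\frac{e^{-2(\Lambda^++\eta)\tau}}{\varepsilon^2}-\log(2n)\le\log(1+\mathcal T)\le C\Big(\frac{e^{-2((\Lambda-H)^+-\eta)\tau}}{\varepsilon^2}+\tau\Big).\tag{16}$$

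(b) For every $\eta>0$ and every sufficiently small $\delta>0$, (16) holds for $\mathcal T_\delta$ with $H$ replaced by $0$ and with constants depending on $\eta$ and $\delta$.

(c) Suppose that $H=0$, or that $\mathbb S$ is bounded and the system is cooperative, or that the system satisfies the hypotheses of Theorem 3. Then (1) holds uniformly in $\varepsilon$. In particular, let $\tau=\gamma\log(1/\varepsilon)$ with $\gamma>0$ fixed. If $\gamma\Lambda^+<1$, then

$$\lim_{\varepsilon\to0}\frac{\log\log\mathcal T}{\log(1/\varepsilon)}=2(1-\gamma\Lambda^+).$$

If $\gamma\Lambda>1$, then $\mathcal T\le\varepsilon^{-C\gamma}$ for all small $\varepsilon$.

*Proof.* All lower bounds follow from Theorem 4 and $\mathcal T\ge\mathcal T_\delta$. For the upper bounds, the definition of $\beta$ gives $R(t)\le C_\eta e^{-(\beta-\eta)t}$, which we insert in (4). Theorem 2 then yields (a). The second bound in (9) and the boundedness of $R_\delta$ yield (b). In the three cases of (c), $\beta\ge\Lambda^+$ by Theorem 2, Proposition 1(ii) and Theorem 3, respectively. Since $\eta$ is arbitrary, (1) follows. Substituting $\tau=\gamma\log(1/\varepsilon)$ gives the last two statements. ∎

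In case (c) with $\Lambda>0$, the *critical delay* is therefore $\Lambda^{-1}\log(1/\varepsilon)$ to leading order. Within Assumption 1, it does not depend on the form of the noise.

## V. Examples

**Example 1 (the cost of staying near the equilibrium).** Consider the inverted pendulum with force noise,

$$\ddot y=\sin y+u+\varepsilon\dot w,\qquad|y|<y_{\max}<\pi/2.$$

The matrices $J(y)=\begin{pmatrix}0&1\\ \cos y&0\end{pmatrix}$ generate $\mathfrak{sl}(2,\mathbb R)$, so Theorem 5(c) applies. They dominate the nonnegative matrix $J(y_{\max})$ entrywise, which gives $\Lambda\ge\sqrt{\cos y_{\max}}$. Resting at angles close to $y_{\max}$ shows that equality holds. The critical delay is

$$\frac{\log(1/\varepsilon)}{\sqrt{\cos y_{\max}}}.$$

For $y_{\max}=80^\circ$, this is about $2.4$ times the critical delay for keeping the pendulum in a small neighborhood of the upright position. The optimal exponent is approached by holding the state near the boundary of the safe set, where the sensitivity is lowest.

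**Example 2 (oscillation beats every set point).** On $\mathbb S=(-1,1)^2$, with $\mathbb U=\mathbb R^2$ and $\rho=I$, let

$$F(x,u)=\begin{pmatrix}(3+x_2-x_2^2)\,x_1+u_1\\ 3x_2-x_2^2/2-x_2^3/3+u_2\end{pmatrix}.$$

The Jacobian is triangular. Its diagonal entries are $3\pm x_2-x_2^2\ge1$, and its off-diagonal entry is at most $3$ in absolute value. Proposition 1(i) holds with $P=-\operatorname{diag}(1,5)$, so $H=0$.

Half the trace is $3-x_2^2>2$, which gives $\Lambda\ge2$. Keeping $x_1=0$ and letting $x_2$ alternate symmetrically between values near $1$ and $-1$ gives exponents tending to $2$. Thus $\Lambda=2$, and the critical delay is $\frac12\log(1/\varepsilon)$. Every set point, in contrast, has top exponent $3+|x_2|-x_2^2\ge3$. The periodic motions in Section IV therefore cannot be replaced by equilibria.

## VI. Conclusion

Under the stated regularity, excitation and controllability assumptions, the optimal safe lifetime under loop delay was bounded from both sides through the least top Lyapunov exponent of safe motion. The exponents match for systems with $H=0$, for cooperative systems on bounded sets, and for the fully actuated systems of Theorem 3. For other systems with $H>0$, the exact exponent over all controllers is not determined here. State delays in the drift are also not covered.
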